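\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\cl}{cl}
\title[Exact conditions for continuous euclidean embeddings]{Exact conditions for continuous euclidean embeddings of a weak class of orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the binary relations on a Debreu space that embed continuously in $(\mathbb R^I,\geq)$. This corrects and extends a theorem of Carr (2015), which is false as stated, as is the conjecture of Nishimura \& Ok deduced from it. On a separable metrizable space that is locally compact or has a compact set of non-isolated points, our criterion reduces to completeness and one absorption axiom. On every other metrizable space these two conditions are insufficient. On separable metrizable spaces, Carr's original hypotheses characterize the decreasing limits of relations that embed in finite dimension. On an uncountable compact metric space, the embeddable closed relations form a complete analytic set, so no Borel condition describes them.
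\end{abstract}

\maketitle

\section{When the embedding exists}

A binary relation $P$ on a nonempty topological space $X$ is \textit{continuously embeddable in} $(\mathbb R^I,\geq)$, or simply \textit{embeddable}, if there is a nonempty family $\mathcal V=\{v_\alpha\}_{\alpha\in I}$ of continuous real functions on $X$ such that
\begin{align}\label{embed}
xPy\quad\iff\quad v(x)\geq v(y)\text{ for some }v\in\mathcal V.
\end{align}
In choice theory such preferences are called justifiable~\cite{ok}. Carr~\cite[Theorem~1]{carr} asserted that every continuous, complete, negatively transitive relation on a Debreu space is embeddable. The compact metric case is a conjecture of Nishimura and Ok, as formulated in \cite[Corollary~1]{carr}.

We shall see that both statements fail. Theorem~\ref{main} replaces them by a necessary and sufficient condition, valid on every Debreu space and without assuming that $P$ is continuous. Theorem~\ref{absorb} simplifies the condition on a class of spaces that includes those of the conjecture. Section~2 gives one-parameter embeddings and determines what the original hypotheses characterize on separable metrizable spaces. Section~3 proves that Theorem~\ref{absorb} is sharp in two respects.

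The closest earlier positive results are due to Peleg~\cite{peleg}, who obtains a single continuous utility for certain strict orders, and to Levin~\cite{levin} and Evren and Ok~\cite{evren}, who represent closed preorders by families of weak inequalities. An embedding asks for more. Each of its functions must respect every strict preference, and yet each weak preference must be justified by one of them, even when it is a limit of opposite strict preferences.

\begin{define}
The strict relation $Q$ associated with $P$ is given by $xQy\iff(y,x)\notin P$. We call $P$ \textit{continuous} if $Q$ is open in $X\times X$, \textit{complete} if $Q$ is asymmetric, and \textit{negatively transitive} if $Q$ is transitive. A \textit{Debreu space} is one on which every continuous, complete, transitive relation satisfies \eqref{embed} with a single function.

We write $\Delta_X$ for the diagonal and $RS=\{(x,z):xRySz\text{ for some }y\}$. A \textit{preorder} is a reflexive and transitive relation. A function $f$ is \textit{$R$-monotone} if $xRy$ implies $f(x)\geq f(y)$, and \textit{strictly} so if $xRy$ implies $f(x)>f(y)$. When no relation is named, $Q$ is meant.
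\end{define}

Second countable spaces~\cite{debreu} and connected separable spaces~\cite{eilenberg} are Debreu spaces. Condition \eqref{embed} says that $xQy$ exactly when $v(x)>v(y)$ for all $v\in\mathcal V$.

\begin{ex}\label{counter}
On $X=[-1,1]$ let
\[
xPy\quad\iff\quad xy(y-x)\geq0.
\]
Then $xQy$ exactly when $x,y\neq0$ and $1/x>1/y$, so $P$ is continuous, complete and negatively transitive. If $0<t<|x|$, then $tQx$ and $xQ(-t)$. Letting $t\to0$ shows that every continuous monotone function satisfies $v(x)=v(0)$. Since $Q\neq\emptyset$, the relation $P$ is not embeddable.
\end{ex}

The faulty step in \cite{carr} is its Lemma~2, according to which the interior of an asymmetric relation with transitive complement again has transitive complement. If $0$ is added as a top element to the order $Q$ above, the result is a strict linear order whose interior is $Q$, and the complement of $Q$ is not transitive.

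The example suggests that the axioms should be tested on chains of preferences with small jumps. We measure the jumps by the barrier function of Fathi and Pageault~\cite{fathi}, in the form given for relations by Akin and Wiseman~\cite{akin}. A \textit{gauge} on $X$ is a continuous pseudometric $d\leq1$. Given a gauge, put
\[
\rho(x,y)=\inf\Big\{d(x,a_1)+\sum_{i=1}^{n-1}d(b_i,a_{i+1})+d(b_n,y)\Big\},
\]
where the infimum runs over all finite \textit{chains} of pairs $(a_1,b_1),\dots,(a_n,b_n)$ in $Q$. The summands are the \textit{jumps} of the chain, and the empty chain has the single jump $d(x,y)$.

Clearly $0\leq\rho\leq d$ and $\rho=0$ on $Q$. Concatenating chains gives $\rho(x,z)\leq\rho(x,y)+\rho(y,z)$. It follows that $\rho$ is $1$-Lipschitz in each variable, and that $\rho(x,\cdot)$ and $-\rho(\cdot,y)$ are monotone. Summing along a chain shows that
\begin{align}\label{lip}
f(y)-f(x)\leq\rho(x,y)\quad\text{for every monotone $1$-Lipschitz $f$.}
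\end{align}
The set $S_d=\{\rho=0\}$ is a closed preorder containing $Q$. Put
\[
Q_d=S_d\,Q\,S_d.
\]
This relation contains $Q$ and $QQ$, and it decreases as $d$ increases. The next two properties therefore strengthen completeness and negative transitivity respectively.

\begin{define}
$P$ is \textit{stably complete} if $Q_d$ is asymmetric for some gauge $d$. It is \textit{stably negatively transitive} if $Q=\bigcap_dQ_d$, where $d$ runs over all gauges.
\end{define}

We use the Debreu property only through the following result.

\begin{lem}[Est\'evez \& Herv\'es \cite{estevez}]\label{eh}
Every non-separable metric space carries a closed complete preorder that is not represented by any real utility function.
\end{lem}

Consequently every gauge on a Debreu space is separable. Otherwise we could apply the lemma to the metric quotient of $(X,d)$ and pull the preorder back to $X$. A utility for the pullback would be constant on the fibers and would descend to the quotient.

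The coordinates of our embeddings come from one formula.

\begin{lem}\label{formula}
Let $Q$ be any relation and $d$ a separable gauge such that $\rho(b,a)>0$ whenever $aQb$. Then there is a continuous strictly monotone $u:X\to(0,1)$. For $x,y\in X$ and $\delta\geq0$, the continuous function
\[
v_{x,y}(z)=u(z)\big(\rho(x,z)-\delta\big)^+-\big(1-u(z)\big)\big(\rho(z,y)-\delta\big)^+
\]
has the following properties.
\begin{enumerate}[(a)]
\item If $d(x,x')\leq\delta$ and $d(y,y')\leq\delta$, then $v_{x,y}(x')\leq0\leq v_{x,y}(y')$.
\item If no $(a,b)\in Q$ satisfies both $\rho(x,a)\leq\delta$ and $\rho(b,y)\leq\delta$, then $v_{x,y}$ is strictly monotone.
\end{enumerate}
\end{lem}

\begin{proof}
Take a $d$-dense sequence $(p_k)_{k\geq1}$ and set
\[
u(z)=\frac13+\frac13\sum_k2^{-k}\rho(p_k,z).
\]
Every summand is monotone. If $aQb$, then $\rho(b,a)>0=\rho(b,b)$, so $\rho(p_k,a)>\rho(p_k,b)$ for $p_k$ close enough to $b$. Thus $u$ is strictly monotone.

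Part (a) follows from $\rho\leq d$. For (b), write $v_{x,y}=ug-(1-u)h$, where $g,h\geq0$ and both $g$ and $-h$ are monotone. If $aQb$, then
\begin{align*}
u(a)g(a)&\geq u(b)g(a)\geq u(b)g(b),\\
(1-u(b))h(b)&\geq(1-u(a))h(b)\geq(1-u(a))h(a).
\end{align*}
By hypothesis $g(a)>0$ or $h(b)>0$, so one of the two lines begins with a strict inequality. Adding them gives $v_{x,y}(a)>v_{x,y}(b)$.
\end{proof}

\begin{thm}\label{main}
Let $P$ be any binary relation on a Debreu space $X$. Then $P$ is continuously embeddable in $(\mathbb R^I,\geq)$ for some $I$ if and only if it is stably complete and stably negatively transitive.
\end{thm}

\begin{proof}
Suppose that $\mathcal V$ embeds $P$. After composing with an increasing homeomorphism, each $v\in\mathcal V$ takes values in $(0,1)$. For the gauge $d(x,y)=|v(x)-v(y)|$, inequality \eqref{lip} shows that $v$ is $S_d$-monotone. Hence $Q_d\subset\{(x,y):v(x)>v(y)\}$. One such inclusion gives stable completeness, and their intersection over $\mathcal V$ gives stable negative transitivity.

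Conversely, fix a gauge $d_0$ with $Q_{d_0}$ asymmetric. Given $(x,y)\notin Q$, choose $d_1$ with $(x,y)\notin Q_{d_1}$ and let $d=\max(d_0,d_1)$. This gauge is separable by Lemma~\ref{eh}. If $aQb$ and $\rho(b,a)=0$, then $bQ_db$, which is impossible. So Lemma~\ref{formula} applies with $\delta=0$. Since $(x,y)\notin Q_d$, it gives a continuous strictly monotone $v$ with $v(x)\leq v(y)$. These functions, one for each pair outside $Q$, embed $P$.
\end{proof}

The necessity holds on every space. The sufficiency needs only that all gauges be separable, so it also holds on all separable spaces and all Lindel\"of spaces.

On many spaces the gauges can be eliminated.

\begin{define}
Let $K(R)$ be the smallest closed preorder containing a relation $R$, and put $K=K(Q)$. We call $P$ \textit{absorbing} if
\[
KQK\subset Q.
\]
\end{define}

Closed transitive hulls go back to Auslander~\cite{auslander}; see \cite{minguzzi} for their connection with utility theory. The inclusion has the form of the push-up axiom for causal spaces~\cite{kp}. An absorbing relation is negatively transitive. Since $K\subset S_d$ for every gauge, an embeddable relation on any space is absorbing.

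We need Levin's theorem~\cite{levin} in the following form (see also \cite{evren} and \cite[Theorem~3]{minguzzi}). \textit{If $L$ is a closed preorder on a locally compact separable metrizable space and $(x,y)\notin L$, then $f(x)<f(y)$ for some continuous $L$-monotone $f$.} The spaces with this separation property were studied by Bosi and Herden~\cite{bosi}, and the relation between $K$ and the $S_d$ by Akin and Wiseman~\cite{akin}. The next lemma, including its alternative hypotheses, belongs to that circle of ideas. We prove it for completeness.

\begin{lem}\label{gauge}
Let $X$ be separable and metrizable. Suppose that $X$ is locally compact, or that its set $X'$ of non-isolated points is compact. Then for every $Q$ there is a gauge $d$ with $S_d=K$.
\end{lem}

\begin{proof}
We first find, for $(x,y)\notin K$, a continuous $K$-monotone $f$ with $f(x)<f(y)$. In the locally compact case this is Levin's theorem. In the other case $C=X'\cup\{x,y\}$ is compact. The theorems of Levin and Tietze give a continuous $g:X\to[0,1]$ that is $K$-monotone on $C$ and has $g(x)<g(y)$. Let $r(z)$ be the distance from $z$ to $C$ in a compatible metric, and for $t\geq 0$ put
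\[
\omega(t)=\sup\{g(w)-g(z):zKw,\ r(z)\leq t,\ r(w)\leq t\}.
\]
This function is nonnegative and nondecreasing. As $C$ is compact and $K$ is closed, $\omega(t)\to0=\omega(0)$ when $t\to0$. The function
\[
f(z)=\sup\{g(w)-\omega(r(w)):zKw\}
\]
is $K$-monotone. The choice $w=z$ bounds it below, and the inequality $g(w)-g(z)\leq\omega(r(z))+\omega(r(w))$ for $zKw$ bounds it above. Together they give $|f(z)-g(z)|\leq\omega(r(z))$. So $f=g$ on $C$, and $f$ is continuous at each point of $C$. All other points are isolated.

The complement of $K$ is Lindel\"of. Hence countably many continuous monotone $f_k:X\to[0,1]$ suffice to separate all pairs outside $K$ in this way. Put $d(x,y)=\sum_{k\geq1}2^{-k}|f_k(x)-f_k(y)|$. Applying \eqref{lip} to each $2^{-k}f_k$ gives $S_d\subset K$, and the reverse inclusion always holds.
\end{proof}

\begin{thm}\label{absorb}
Let $X$ be a separable metrizable space that is locally compact or has a compact set of non-isolated points. A binary relation on $X$ is embeddable if and only if it is complete and absorbing.
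\end{thm}

\begin{proof}
Necessity was noted above. If $P$ is complete and absorbing, the gauge of Lemma~\ref{gauge} has $Q_d=Q$, and Theorem~\ref{main} applies.
\end{proof}

\section{Some consequences of the construction}

In the setting of the conjecture, the utilities can be arranged along a continuous path.

\begin{cor}\label{path}
A relation $P$ on a compact metric space $X$ is continuous, complete and absorbing if and only if there is a continuous $v:[0,1]\times X\to\mathbb R$ such that
\begin{align}\label{one}
xPy\quad\iff\quad v(t,x)\geq v(t,y)\text{ for some }t\in[0,1].
\end{align}
\end{cor}

\begin{proof}
A relation of the form \eqref{one} is embeddable, and it is closed because $[0,1]$ is compact. For the converse, use Lemma~\ref{formula} with $\delta=0$ and the gauge of Lemma~\ref{gauge}. The functions $v_{x,y}$ with $(x,y)\notin Q$ embed $P$, and they depend continuously on $(x,y)$ in the supremum norm. The complement of $Q$ is a nonempty compact metric space, hence a continuous image of the Cantor set. Index the family by the Cantor set and extend it affinely across each complementary interval in $[0,1]$. The added functions are convex combinations of strictly monotone functions, so the enlarged family still embeds $P$.
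\end{proof}

The cardinality of this index set cannot be reduced. Following Dushnik and Miller~\cite{dm}, let $X=[0,1]\times\{0,1\}$ and let $Q$ consist of the pairs $((s,1),(t,0))$ with $s\neq t$. Then $P$ is continuous, complete and absorbing. An embedding must contain, for every $s$, a function with $v(s,1)\leq v(s,0)$. No function serves two values $s\neq t$, since that would give $v(s,1)>v(t,0)\geq v(t,1)>v(s,0)$.

We now return to the hypotheses of \cite{carr}. They do not give an embedding, but on metrizable Debreu spaces they are exactly what is needed for monotone approximation by finite-dimensional ones. The result may be compared with the maxmin representations of \cite{ok}, which use compact sets of utilities on compact spaces.

\begin{thm}\label{approx}
A relation $P$ on a separable metrizable space is continuous, complete and negatively transitive if and only if $P=\bigcap_nP_n$, where $P_1\supset P_2\supset\cdots$ and each $P_n$ is continuously embeddable in $(\mathbb R^{I_n},\geq)$ with $I_n$ finite.
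\end{thm}

\begin{proof}
If such $P_n$ exist, then $Q$ is an increasing union of open, asymmetric, transitive relations, and so has these three properties.

Conversely, choose a totally bounded compatible metric $d\leq1$ on $X$, and give $X\times X$ the maximum metric. Let $r(x,y)$ be the distance from $(x,y)$ to the complement of $Q$. For $\epsilon>0$ put $Q^\epsilon=\{r\geq\epsilon\}$. Thus $aQ^\epsilon b$ means that $Q$ contains the product of the open $\epsilon$-balls about $a$ and $b$, and $Q=\bigcup_\epsilon Q^\epsilon$. Transitivity of $Q$, applied with $a'$ as the middle point, gives
\begin{align}\label{collapse}
aQ^\epsilon b,\quad d(b,a')<\epsilon,\quad a'Q^\epsilon b'\quad\implies\quad aQ^\epsilon b'.
\end{align}

Let $\rho$ be the barrier function of $Q^\epsilon$ and let $\delta=\epsilon/4$. We claim that
\begin{align}\label{margin}
\rho(x,a)\leq\delta,\quad aQ^\epsilon b,\quad\rho(b,y)\leq\delta\quad\implies\quad r(x,y)>\epsilon/2.
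\end{align}
Join nearly optimal chains from $x$ to $a$ and from $b$ to $y$ by the pair $(a,b)$. This gives a nonempty chain from $x$ to $y$ whose jumps are all smaller than $\epsilon/2$. By \eqref{collapse} it collapses to a single pair of $Q^\epsilon$ at distance less than $\epsilon/2$ from $(x,y)$, which proves the claim.

Since $r(b,b)=0$, taking $x=y=b$ in \eqref{margin} shows that $\rho(b,a)>\delta$ whenever $aQ^\epsilon b$. So Lemma~\ref{formula} applies to $Q^\epsilon$. Choose a finite $\delta$-dense subset $N$ of the nonempty set $\{r<\epsilon/2\}$, and let $\widetilde Q^\epsilon$ be the strict relation embedded by $\{v_{x,y}:(x,y)\in N\}$. By \eqref{margin} and part (b) of the lemma, $Q^\epsilon\subset\widetilde Q^\epsilon$. By part (a), $\widetilde Q^\epsilon\subset Q^{\epsilon/2}$. The relations $\widetilde Q^\epsilon$ with $\epsilon=2^{-n}$ therefore increase to $Q$.
\end{proof}

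For order-dense relations an elementary condition gives the one-parameter embedding, with no compactness or metrizability. The condition is the two-sided form of Peleg's spaciousness, and the first step of the proof is his~\cite{peleg}. Order density, $Q\subset QQ$, holds for instance if $P$ is continuous and every neighborhood of every point contains a strictly better point.

\begin{thm}\label{dense}
Let $P$ be a continuous complete relation on a separable topological space, and suppose that $Q\subset QQ$. Then $P$ is embeddable if and only if, whenever $xQy$,
\begin{align}\label{spacious}
\cl\{z:zQx\}\subset\{z:zQy\}\quad\text{and}\quad\cl\{z:yQz\}\subset\{z:xQz\}.
\end{align}
In that case \eqref{one} holds for a continuous $v:[0,1]\times X\to\mathbb R$.
\end{thm}

\begin{proof}
Every absorbing relation satisfies \eqref{spacious}. Conversely, assume \eqref{spacious}, which makes $Q$ transitive. We may suppose that $Q\neq\emptyset$.

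Given $aQb$, use order density to choose points $c_r$, for dyadic $r\in[0,1]$, with $c_1=a$, $c_0=b$ and $c_rQc_s$ for $r>s$. The open sets $U_r=\{z:zQc_r\}$ satisfy $\cl U_r\subset U_s$ for $r>s$. As in Urysohn's lemma,
\[
f_{a,b}(z)=\sup\big(\{0\}\cup\{r:z\in U_r\}\big)
\]
is continuous. It is monotone, equals $1$ if $zQa$, and is positive only if $zQb$. Dually there is a continuous $h_{a,b}:X\to[0,1]$, with $-h_{a,b}$ monotone, that equals $1$ if $bQz$ and is positive only if $aQz$.

Fix a countable dense set. For $xQy$ it meets the nonempty open set $\{z:xQzQy\}$. List its triples $a_nQe_nQb_n$, $n\geq1$, and put $f_n=f_{a_n,e_n}$ and $h_n=h_{e_n,b_n}$. Then
\[
xQy\quad\iff\quad f_n(x)h_n(y)>0\text{ for some }n.
\]
For a sequence $\sigma$ of zeros and ones, define
\[
v_\sigma=\sum_n2^{-n}\big(\sigma_nf_n-(1-\sigma_n)h_n\big).
\]
Every summand is monotone. If $f_n(x)h_n(y)>0$, then $f_n(y)=h_n(x)=0$ because $Q$ is irreflexive, so the $n$th summand is strictly larger at $x$ than at $y$. Hence each $v_\sigma$ is strictly monotone. If $(x,y)\notin Q$, take $\sigma_n=1$ exactly when $f_n(x)=0$. For the other $n$ we have $h_n(y)=0$, and so $v_\sigma(x)\leq v_\sigma(y)$. Finally, $\sigma\mapsto v_\sigma$ is continuous in the supremum norm, and we interpolate as in Corollary~\ref{path}.
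\end{proof}

\section{The question of simpler conditions}

It is natural to ask whether Theorem~\ref{absorb} extends to further metrizable spaces, and whether absorption can be replaced by something as elementary as \eqref{spacious}. Both answers are negative, and both rest on the following construction.

\begin{lem}\label{gadget}
Let $A,B,W,D,E$ be open subsets of a metrizable space such that
\[
A\cap B=\emptyset,\quad A\subset W,\quad\emptyset\neq\cl D\subset E,\quad\cl E\cap\cl(W\cup B)=\emptyset.
\]
Let $R\subset A\times B$ be open, and let $P$ have the strict relation
\[
Q=R\cup(W\times D)\cup(A\times E).
\]
Then $P$ is continuous and complete. Moreover:
\begin{enumerate}[(a)]
\item If $(x,y)\in K(R)$ and $y\in W$ together imply $x\in W$, then $P$ is absorbing.
\item If there are $p\notin W$ and $q\in W$ with $f(p)\geq f(q)$ for every continuous $R$-monotone $f$, then $P$ is not embeddable.
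\end{enumerate}
\end{lem}

\begin{proof}
The relation $Q$ is open and contained in $W\times X$. If $xQyQx$, then $x,y\in W$, so $xRyRx$, contrary to $A\cap B=\emptyset$. Thus $P$ is complete.

(a) Put $Z=\cl(W\cup B)$ and $M=K(R)$. We have $M\subset\Delta_X\cup(\cl A\times\cl B)$, since the right side is a closed preorder. The relation
\[
L=M\cup(Z\times\cl D)\cup(\cl A\times\cl E)
\]
is closed and reflexive and contains $Q$. Suppose that $xLyLz$ with $x\neq y\neq z$. Then $y\in Z$, so $xMy$ and $x\in\cl A$. Either $yMz$ or $z\in\cl E$, and in both cases $xLz$. So $L$ is a preorder and $K\subset L$. It remains to prove $LQ\subset Q$ and $QL\subset Q$.

Let $xLyQz$ with $x\neq y$. Then $y\in W$, so $xMy$. Hence $x\in W$ and $y\in\cl B$. The latter gives $y\notin A$, so $z\in D$ and $xQz$.

Let $xQyLz$ with $y\neq z$. Then $y\in Z$, so $xRy$. Hence $x\in A$ and $y\in B$. The latter gives $y\notin\cl A$, so $z\in\cl D\subset E$ and $xQz$.

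(b) Take $z\in D$. Every continuous strictly monotone $v$ has $v(p)\geq v(q)>v(z)$, although $(p,z)\notin Q$.
\end{proof}

\begin{thm}\label{spaces}
For a metrizable space $X$ the following are equivalent.
\begin{enumerate}[(a)]
\item Every continuous, complete, absorbing relation on $X$ is embeddable.
\item $X$ is separable, and it is locally compact or has a compact set of non-isolated points.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{absorb} shows that (b) implies (a).

Suppose that $X$ is not separable, and let $P$ be the preorder of Lemma~\ref{eh}. It is absorbing because $K\subset P$ and $PQP\subset Q$. A strictly monotone function, evaluated at a chosen representative of each indifference class, would give a utility for $P$. So (a) fails.

Now suppose that a point $q$ has no compact neighborhood and that $X'$ is not compact. Fix a compatible metric. The closed set $X'$ contains distinct points $e,r_0,r_1,\dots$, all different from $q$, with no accumulation point in $X$. Choose a discrete family of open neighborhoods $U,E,O_0,O_1,\dots$ of $q,e,r_0,r_1,\dots$, and a nonempty open $D$ with $\cl D\subset E$. For $k,j\geq1$ choose nonempty open sets as follows.
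\begin{itemize}
\item $T_k$ consists of the points of $O_0\setminus\{r_0\}$ at distance less than $1/k$ from $r_0$.
\item $A_{kj}$ and $B_{kj}$ lie within $1/j$ of $r_k$. Their closures lie in $O_k\setminus\{r_k\}$, and all these closures are pairwise disjoint. This can be arranged inductively because $r_k$ is not isolated.
\item Fix $\eta>0$ such that $U$ contains the closed $2\eta$-ball about $q$. The closed $\eta/k$-ball about $q$ is not compact, so it contains a sequence $(q_{kj})_j$ with no cluster point. Let $N_{kj}$ be the open ball of radius $\eta/(kj)$ about $q_{kj}$.
\end{itemize}
Define
\[
R_1=\bigcup_{k,j}T_k\times B_{kj},\qquad R_2=\bigcup_{k,j}A_{kj}\times N_{kj},\qquad R=R_1\cup R_2,
\]
and let $A$ and $B$ be the first and second projections of $R$. Put
\[
G=\{r_k:k\geq1\}\cup\bigcup_{k,j}\cl B_{kj},\qquad H=\bigcup_{k,j}\cl A_{kj}.
\]
The set $G$ is closed and disjoint from $H$. Hence
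\[
W=\Big(U\cup\bigcup_{k\geq0}O_k\Big)\setminus\big(G\cup\{r_0\}\big)
\]
is open and contains $A$, $H$ and $q$. The standing hypotheses of Lemma~\ref{gadget} hold.

The rectangles $A_{kj}\times N_{kj}$ form a locally finite family, because $(O_k)_k$ is discrete and $(N_{kj})_j$ is locally finite for each $k$. Therefore $\cl R_2\subset H\times U$. Also $\cl R_1\subset\cl O_0\times G$. Since $H\cup\cl O_0$ is disjoint from $U\cup G$, the relation $\Delta_X\cup\cl R$ is transitive, and so equals $K(R)$. If $(x,y)\in\cl R$ and $y\in W$, then $y\notin G$, whence $x\in H\subset W$. By Lemma~\ref{gadget}(a), $P$ is absorbing.

Let $f$ be continuous and $R$-monotone, and let $c<f(q)$. For all large $k$ we have $f>c$ on every $N_{kj}$, hence on every $A_{kj}$, and so $f(r_k)\geq c$. Since the sets $B_{kj}$ also shrink to $r_k$, we get $f\geq f(r_k)\geq c$ on $T_k$. Letting $k\to\infty$ gives $f(r_0)\geq c$. Thus $f(r_0)\geq f(q)$, and by Lemma~\ref{gadget}(b), $P$ is not embeddable.
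\end{proof}

In particular, absorption cannot replace the conditions of Theorem~\ref{main} on the rationals or on any infinite-dimensional separable normed space.

For the second question, let $X$ be compact metric. Give the nonempty closed subsets of $X\times X$ the Hausdorff metric, and let $\mathcal E(X)$ be the set of embeddable ones. Completeness is a closed condition in this space. So is negative transitivity, which says that $xPz$ implies $xPy$ or $yPz$ for every $y$. By Theorem~\ref{approx}, the relations in the conjecture of Nishimura and Ok are therefore exactly the closure of $\mathcal E(X)$.

The set $\mathcal E(X)$ itself is more complicated. An analytic set is \textit{complete} if every analytic subset of a Polish space is its preimage under a Borel map; such a set is not Borel. We use Hurewicz's theorem that the uncountable compact subsets of $[0,1]$ form a complete analytic set~\cite[27.5]{kechris}. Darji and Garc\'ia-Ramos~\cite{darji} have used this theorem in a related way for closed equivalence relations arising in dynamics.

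\begin{thm}\label{analytic}
If $X$ is an uncountable compact metric space, then $\mathcal E(X)$ is a complete analytic set.
\end{thm}

\begin{proof}
By Corollary~\ref{path}, $\mathcal E(X)$ is the image of the Polish space $C([0,1]\times X)$ under the map sending $v$ to the relation \eqref{one}. This map is upper semicontinuous, hence Borel, so $\mathcal E(X)$ is analytic.

Choose a nowhere dense Cantor set $Y\subset X$ and a continuous surjection $\pi:Y\to[0,1]$. Choose open sets $O\supset Y$, $D$ and $E$ with $\emptyset\neq\cl D\subset E$ and $\cl E\cap\cl O=\emptyset$. Take the union of a countable dense subset of $Y\times Y$ and a countable dense subset of $\{(y,y'):\pi(y)=\pi(y')\}$. List it as $(y_n,y_n')_{n\geq1}$, repeating each pair infinitely often. Since $Y$ is nowhere dense, we can inductively choose nonempty open sets $A_n$ within $1/n$ of $y_n$ and $B_n$ within $1/n$ of $y_n'$, all with pairwise disjoint closures contained in $O\setminus Y$. Put
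\[
A=\bigcup_nA_n,\qquad B=\bigcup_nB_n,\qquad W=O\setminus\pi^{-1}(0).
\]

For a compact $C\subset[0,1]$, define the compact set
\[
\widehat C=\{0\}\cup\bigcup_{k\geq1}2^{-k}(1+C).
\]
Let $N(C)$ be the set of $n$ for which the possibly empty open interval between $\pi(y_n)$ and $\pi(y_n')$ misses $\widehat C$. Let $P_C$ be the relation of Lemma~\ref{gadget} built from
\[
R_C=\bigcup_{n\in N(C)}A_n\times B_n.
\]
Each condition $n\in N(C)$ is closed in $C$, and $P_C$ is the decreasing limit of the relations obtained by keeping only the indices $n\leq m$. So $C\mapsto P_C$ is Borel. It suffices to show that $P_C$ is embeddable exactly when $C$ is uncountable.

Suppose that $C$ is countable, and let $f$ be continuous and $R_C$-monotone. Then $f(y)\geq f(y')$ at every cluster point $(y,y')$ of $(y_n,y_n')_{n\in N(C)}$. These cluster points include all pairs with $\pi(y)=\pi(y')$, so $f=\varphi\circ\pi$ on $Y$ for a continuous $\varphi:[0,1]\to\mathbb R$. They also include all pairs whose images lie in one component of $[0,1]\setminus\widehat C$, so $\varphi$ is constant on each such component. Thus $\varphi$ has countable range and must be constant. Lemma~\ref{gadget}(b), with $\pi(p)=0$ and $\pi(q)=1$, shows that $P_C$ is not embeddable.

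Suppose that $C$ is uncountable. Each set $2^{-k}(1+C)$ carries an atomless probability measure $\mu_k$. The function $F(t)=\sum_k2^{-k}\mu_k([0,t])$ is continuous on $[0,1]$ and vanishes only at $0$. For $n\in N(C)$ it satisfies $F(\pi(y_n))=F(\pi(y_n'))$. Hence the relation
\begin{align*}
L=\Delta_X&\cup\bigcup_{n\in N(C)}(\cl A_n\times\cl B_n)\\
&\cup\{(y,y')\in Y\times Y:F(\pi(y))=F(\pi(y'))\}
\end{align*}
is closed. It is transitive because $Y$ and the sets $\cl A_n$, $\cl B_n$ are pairwise disjoint. So $K(R_C)\subset L$. Let $xLy$ with $x\neq y$ and $y\in W$. Either $x\in\cl A_n$ for some $n$, or $x,y\in Y$ and $F(\pi(x))=F(\pi(y))>0$. In both cases $x\in W$. By Lemma~\ref{gadget}(a) and Theorem~\ref{absorb}, $P_C$ is embeddable.
\end{proof}

On such a space, then, no countable list of Borel axioms can be added to the conjecture to make it an exact characterization. In particular, the construction of $K$ cannot be cut off at any fixed countable stage. Define
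\[
K_0=\cl(Q\cup\Delta_X),\qquad K_\alpha=\cl\bigcup_{\beta<\alpha}K_\beta K_\beta\quad(\alpha>0).
\]

\begin{cor}
For every uncountable compact metric space $X$ and every countable ordinal $\alpha$, some continuous, complete, negatively transitive relation on $X$ satisfies $K_\alpha QK_\alpha\subset Q$ and is not embeddable.
\end{cor}

\begin{proof}
The inclusion implies negative transitivity, and by contraposition it is equivalent to $K_\alpha PK_\alpha\subset P$. Reflection, composition, closure of the complement and closure of a countable union are Borel operations on closed relations on $X$. So the complete closed relations satisfying the inclusion form a Borel set. This set contains $\mathcal E(X)$ because $K_\alpha\subset K$, and by Theorem~\ref{analytic} the containment is proper.
\end{proof}

\end{document}
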